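# A Short Proof That Random Reshuffling Dominates Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random Reshuffling (RR) is the variant of Stochastic Gradient Descent (SGD) that visits the $n$ components of a finite sum in a fresh random order in every epoch. Liu (2026a) proved that, for smooth convex components, the convergence rate of RR is never worse than that of SGD and is better for small stepsizes. That proof takes the minimum of two bounds obtained by different arguments, and Liu asked whether a unified analysis exists. We give one, about a page long. It consists of a deterministic inequality for a single component, summed over all pairs of positions in an epoch. We recover the full theorem, including nonuniform smoothness parameters and epoch-dependent stepsizes, with the constants $6$ and $51$ reduced to $1$ and $8$. Changing one lemma gives the later extension of the theorem to all stepsizes below $2/L$.

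## 1 Introduction

Consider minimizing $f=\frac1n\sum_{i=1}^n f_i$, where every $f_i$ is convex and $L$-smooth. Stochastic Gradient Descent (SGD) picks a component independently at each step. Most implementations use Random Reshuffling (RR) instead, which makes $K$ passes, called epochs, each in a new uniformly random order. RR is harder to analyze because the next component depends on those already used, so its gradient is a biased estimate of $\nabla f$.

Let $D$ be the initial distance to a minimizer and $\sigma_\star^2$ the gradient variance at that minimizer. With a stepsize $\eta\lesssim 1/L$, SGD has the rate $\frac{D^2}{\eta nK}+\eta\sigma_\star^2$ after $nK$ steps (Garrigos and Gower, 2023). For the same stepsizes, Liu (2026a) showed that RR has the rate
$$
\frac{D^2}{\eta nK}+\min\{1,\eta nL\}\,\eta\sigma_\star^2 .
$$
In this sense RR dominates SGD.

The two terms in the minimum receive separate proofs in that work. The term $\eta\sigma_\star^2$ comes from a step-by-step analysis, in which the bias is estimated by swapping two entries of the permutation. The term $\eta^2nL\sigma_\star^2$ comes from an epoch-by-epoch analysis. The latter needs an auxiliary sequence started at the minimizer, a second bias estimate, and a variance bound for weighted partial sums of a random permutation, taken from Liu and Zhou (2024). Liu (2026a) lists a unified analysis as a problem for future work:

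*Can one argument explain both stepsize regimes?*

### 1.1 Our Contributions

We show that one short argument is enough.

- We prove the main theorem of Liu (2026a) under the same hypotheses and with smaller constants (Theorem 1). The whole proof is in Section 4, and its only outside ingredient is a textbook inequality (Lemma 1). It has no case distinction on the stepsize, no auxiliary sequence started at the minimizer, and no variance calculation for sampling without replacement.
- The proof rests on a cancellation. We compare the gradients $\mathbf p$ and $\mathbf q$ of the *same* component at two points. The usual second-moment terms $\frac\eta2\|\mathbf p\|^2+\frac\eta2\|\mathbf q\|^2$ and the leading bias term $-\eta\langle\mathbf p,\mathbf q\rangle$ add up to $\frac\eta2\|\mathbf p-\mathbf q\|^2$, from which the gradient at the minimizer drops out. The remaining error carries the factor $\min\{1,\eta nL\}$.
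- The same scheme proves the extension to $\eta<2/L$ due to Liu (2026b) (Theorem 2).

The rates themselves are Liu's. Our contribution is the proof.

### 1.2 Related Work

Here we describe the closest proofs and the ideas we borrow. Appendix A gives more background.

The extended version (Liu, 2026b) widens the stepsize range and adds lower bounds. Its upper bound is again a combination of two separate theorems. Chen and Zhang (2026) obtain a last-iterate analogue up to logarithmic factors, also by joining a large-stepsize bound to a small-stepsize bound.

Our argument belongs to the theory of algorithmic stability. Leave-one-out comparisons are classical there (Bousquet and Elisseeff, 2002). Hardt et al. (2016) derived the stability of SGD from the nonexpansiveness of gradient steps, and Lei and Ying (2020) did so without bounded gradients. Nagaraj et al. (2019) and Sherman et al. (2021) applied stability to sampling without replacement through swaps, which is the route Liu follows. We delete a step instead. Schliserman and Koren (2026) used deletion, and the fact that a shortened trajectory is distributed as an earlier iterate, to study the last iterate of SGD under interpolation. Our Lemma 3 is an elementary relative of the fact that compositions of averaged operators are averaged (see Combettes and Yamada, 2015).

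We are not aware of an earlier use of the pair inequality (6) below, or of the cancellation that proves it.

## 2 Preliminary

**Notation.** We write $[n]=\{1,\dots,n\}$ and use the Euclidean inner product and norm on $\mathbb R^d$. For a differentiable function $h$, let
$$
\mathrm B_h(\mathbf x,\mathbf y)=h(\mathbf x)-h(\mathbf y)-\langle\nabla h(\mathbf y),\mathbf x-\mathbf y\rangle .
$$
Composition of maps is written as juxtaposition.

**Objective.** The function to be minimized is $f=\frac1n\sum_{i=1}^nf_i$, with differentiable components $f_i:\mathbb R^d\to\mathbb R$.

**Assumptions.** The hypotheses are those of Liu (2026a).

**Assumption 1 (Minimizer).** The function $f$ attains its minimum $f_\star$ at some point $\mathbf x_\star$.

**Assumption 2 (Convexity).** The components $f_1,\dots,f_n$ are convex.

**Assumption 3 (Smoothness).** For every $i\in[n]$, the gradient $\nabla f_i$ is $L_i$-Lipschitz, where $L_i>0$.

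Set
$$
\sigma_\star^2=\frac1n\sum_{i=1}^n\|\nabla f_i(\mathbf x_\star)\|^2,\qquad \bar L=\frac1n\sum_{i=1}^nL_i,\qquad \hat L=\max_{i\in[n]}L_i ,
$$
and note that $\hat L\le n\bar L$. We use the following standard fact (Nesterov, 2018, Theorem 2.1.5).

**Lemma 1.** *If $h:\mathbb R^d\to\mathbb R$ is convex and $\nabla h$ is $L$-Lipschitz, then for all $\mathbf x,\mathbf y$,*
$$
\frac1{2L}\|\nabla h(\mathbf x)-\nabla h(\mathbf y)\|^2\le \mathrm B_h(\mathbf x,\mathbf y)\le\frac L2\|\mathbf x-\mathbf y\|^2, \tag{1}
$$
$$
\|\nabla h(\mathbf x)-\nabla h(\mathbf y)\|^2\le L\langle\nabla h(\mathbf x)-\nabla h(\mathbf y),\mathbf x-\mathbf y\rangle. \tag{2}
$$

Expanding the square and applying (2) shows that the map $\mathbf x\mapsto\mathbf x-\eta\nabla h(\mathbf x)$ is nonexpansive, that is, $1$-Lipschitz, whenever $0<\eta\le2/L$.

## 3 Shuffling Stochastic Gradient Descent

> **Algorithm 1 (Shuffling SGD under RR).**
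>
> **Input:** a point $\mathbf x_1^1\in\mathbb R^d$ and stepsizes $\eta_1,\dots,\eta_K>0$.
>
> For $k=1,\dots,K$:
> 1. Draw a uniform permutation $\pi_k=(\pi_k^1,\dots,\pi_k^n)$ of $[n]$, independently of the past.
> 2. For $i=1,\dots,n$, set $\mathbf x_k^{i+1}=\mathbf x_k^i-\eta_k\nabla f_{\pi_k^i}(\mathbf x_k^i)$.
> 3. Set $\mathbf x_{k+1}^1=\mathbf x_k^{n+1}$.

### 3.1 The Rate for RR

Throughout, let
$$
D=\|\mathbf x_1^1-\mathbf x_\star\|,\qquad \rho_k=\min\{1,\eta_kn\bar L\}.
$$

**Theorem 1.** *Let Assumptions 1–3 hold and let $\eta_k\le\frac1{6\hat L}$ for all $k\in[K]$. Put*
$$
H_K=\sum_{k=1}^K\eta_k,\qquad \bar{\mathbf x}_K=\frac1{nH_K}\sum_{k=1}^K\sum_{i=1}^n\eta_k\mathbf x_k^i .
$$
*Then the iterates of Algorithm 1 satisfy*
$$
\mathbb E[f(\bar{\mathbf x}_K)-f_\star]\le\frac{D^2}{nH_K}+\frac{8\sigma_\star^2}{H_K}\sum_{k=1}^K\rho_k\eta_k^2 . \tag{3}
$$

**Proof.** See Subsection 4.3. ∎

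A sum of minima is at most the minimum of the sums. Hence (3) implies
$$
\mathbb E[f(\bar{\mathbf x}_K)-f_\star]\le\frac{D^2}{nH_K}+8\min\left\{\frac{\sum_k\eta_k^2}{H_K},\ \frac{\sum_k\eta_k^3n\bar L}{H_K}\right\}\sigma_\star^2 . \tag{4}
$$
This is Theorem 1 of Liu (2026a), with $1$ and $8$ in place of $6$ and $51$. The tuned rate of that paper follows as well.

**Corollary 1.** *In the setting of Theorem 1, if $D>0$, there is a constant stepsize $\eta\le\frac1{6\hat L}$ for which*
$$
\mathbb E[f(\bar{\mathbf x}_K)-f_\star]\le\frac{54\hat LD^2}{nK}+9\min\left\{\frac{\sigma_\star D}{\sqrt{nK}},\ \left(\frac{\bar L\sigma_\star^2D^4}{nK^2}\right)^{1/3}\right\}.
$$

**Proof.** See Subsection 4.3. ∎

The method also gives Theorem 1 of Liu (2026b), which we state with explicit constants. It is not used in the proof of Theorem 1 above.

**Theorem 2.** *Let Assumptions 1–3 hold and let $\delta_k=2-\eta_k\hat L$ be positive for all $k\in[K]$. Put*
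$$
\tilde H_K=\sum_{k=1}^K\delta_k\eta_k,\qquad \tilde{\mathbf x}_K=\frac1{n\tilde H_K}\sum_{k=1}^K\sum_{i=1}^n\delta_k\eta_k\mathbf x_k^i .
$$
*Then the iterates of Algorithm 1 satisfy*
$$
\mathbb E[f(\tilde{\mathbf x}_K)-f_\star]\le\frac{36D^2}{n\tilde H_K}+\frac{540\sigma_\star^2}{\tilde H_K}\sum_{k=1}^K\frac{\rho_k\eta_k^2}{\delta_k}.
$$

**Proof.** See Appendix B. ∎

## 4 Theoretical Analysis

Subsection 4.1 reduces the analysis of an epoch to a deterministic inequality and records a stability estimate. Subsection 4.2 proves that inequality, and Subsection 4.3 adds up the epochs.

Subtracting a constant from each component changes neither the iterates nor $f-f_\star$. We may therefore assume that $f_m(\mathbf x_\star)=0$ for all $m\in[n]$, so that $f\ge f_\star=0$.

Until Subsection 4.3, we fix an epoch $k$ and omit its index from $\eta_k$, $\rho_k$, $\pi_k^i$ and $\mathbf x_k^i$. Define the gradient step on $f_m$ by $G_m\mathbf x=\mathbf x-\eta\nabla f_m(\mathbf x)$, and its *progress* by
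$$
P_m(\mathbf x)=\frac{\|\mathbf x-\mathbf x_\star\|^2-\|G_m\mathbf x-\mathbf x_\star\|^2}{2\eta}=\langle\nabla f_m(\mathbf x),\mathbf x-\mathbf x_\star\rangle-\frac\eta2\|\nabla f_m(\mathbf x)\|^2. \tag{5}
$$
A *chain* is a composition of maps $G_m$ with distinct indices. The identity map counts as a chain.

### 4.1 Two Core Lemmas

The first lemma contains all the probability in the proof. For Theorem 1 it is applied with $\ell_m=f_m$.

**Lemma 2 (Summing over pairs).** *Let $\ell_1,\dots,\ell_n:\mathbb R^d\to\mathbb R$ have a nonnegative average $\ell$, and let $c\ge0$. Suppose that the pair inequality*
$$
\ell_m(\mathbf u)+\ell_m(TG_m\mathbf u)\le P_m(\mathbf u)+P_m(T\mathbf u)+c\|\nabla f_m(\mathbf x_\star)\|^2 \tag{6}
$$
*holds for every $m\in[n]$, every $\mathbf u\in\mathbb R^d$ and every chain $T$. Then*
$$
\eta\sum_{t=1}^n\mathbb E[\ell(\mathbf x^t)]\le\mathbb E\|\mathbf x^1-\mathbf x_\star\|^2-\mathbb E\|\mathbf x^{n+1}-\mathbf x_\star\|^2+c\,\eta n\sigma_\star^2 .
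$$

**Proof.** Let $d_t=\mathbb E[P_{\pi^t}(\mathbf x^t)]$. Fix $1\le j\le i\le n$ and apply (6) with
$$
m=\pi^j,\qquad \mathbf u=\mathbf x^j,\qquad T=G_{\pi^i}\cdots G_{\pi^{j+1}},
$$
where $T$ is the identity if $i=j$. Then $TG_m\mathbf u=\mathbf x^{i+1}$, while $T\mathbf u$ is the result of the first $i$ steps with step $j$ deleted.

The entries of $\pi$ at any fixed list of distinct positions form a uniformly random list of distinct indices, independent of $\mathbf x^1$. We use this twice.

- The lists $(\pi^1,\dots,\pi^{j-1},\pi^j)$ and $(\pi^1,\dots,\pi^{j-1},\pi^i)$ have the same law, so $\mathbb E[\ell_{\pi^j}(\mathbf x^j)]=\mathbb E[\ell_{\pi^i}(\mathbf x^j)]$.
- Moving $\pi^j$ to the end of $(\pi^1,\dots,\pi^i)$ preserves the law of that list, so $\mathbb E[P_{\pi^j}(T\mathbf u)]=\mathbb E[P_{\pi^i}(\mathbf x^i)]=d_i$.

Taking expectations in (6) therefore gives
$$
\mathbb E\big[\ell_{\pi^i}(\mathbf x^j)+\ell_{\pi^j}(\mathbf x^{i+1})\big]\le d_j+d_i+c\sigma_\star^2 . \tag{7}
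$$

Sum (7) over the $n(n+1)/2$ pairs $j\le i$. On the left, each $\ell_{\pi^s}(\mathbf x^t)$ with $s\in[n]$ and $t\in[n+1]$ occurs exactly once: as a first term if $t\le s$, and as a second term if $t>s$. On the right, each $d_t$ occurs $(n-t+1)+t=n+1$ times. Thus
$$
n\sum_{t=1}^{n+1}\mathbb E[\ell(\mathbf x^t)]\le(n+1)\sum_{t=1}^nd_t+\frac{n(n+1)}2\,c\sigma_\star^2 .
$$
Multiply by $\frac{2\eta}{n+1}$. The sum $2\eta\sum_td_t$ telescopes by (5), and the claim follows because $\ell\ge0$ and $\frac{2n}{n+1}\ge1$. ∎

The second lemma bounds how far a chain is from a translation. It is the source of the minimum in Theorem 1.

**Lemma 3 (Stability of chains).** *If $\eta\le2/\hat L$, then every chain $T$ satisfies, for all $\mathbf x,\mathbf y\in\mathbb R^d$,*
$$
\|T\mathbf x-T\mathbf y\|\le\|\mathbf x-\mathbf y\|\qquad\text{and}\qquad\|(T\mathbf x-T\mathbf y)-(\mathbf x-\mathbf y)\|\le2\rho\|\mathbf x-\mathbf y\| .
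$$

**Proof.** Apply the steps of $T$ to both points, one at a time. Each step is nonexpansive, so the difference between the two points always has norm at most $\|\mathbf x-\mathbf y\|$. This proves the first claim.

By smoothness, the step $G_m$ then changes this difference by a vector of norm at most $\eta L_m\|\mathbf x-\mathbf y\|$. The indices are distinct, so the total change has norm at most $\eta n\bar L\|\mathbf x-\mathbf y\|$. By the first claim, it also has norm at most $2\|\mathbf x-\mathbf y\|$. Finally, $\min\{2,\eta n\bar L\}\le2\rho$. ∎

### 4.2 One Bound for Both Stepsize Regimes

**Lemma 4 (Pair inequality).** *If $\eta\le\frac1{6\hat L}$, then (6) holds with $\ell_m=f_m$ and $c=8\rho\eta$.*

**Proof.** Put
$$
\mathbf p=\nabla f_m(\mathbf u),\qquad\mathbf q=\nabla f_m(T\mathbf u),\qquad\mathbf g=\nabla f_m(\mathbf x_\star),\qquad A=\|\mathbf p-\mathbf g\|^2+\|\mathbf q-\mathbf g\|^2 .
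$$
Since $f_m(\mathbf x_\star)=0$, we have $f_m(\mathbf x)=\langle\nabla f_m(\mathbf x),\mathbf x-\mathbf x_\star\rangle-\mathrm B_{f_m}(\mathbf x_\star,\mathbf x)$. Together with (5), (1) and $\frac1{2\hat L}\ge3\eta$, this gives the standard one-step estimate
$$
f_m(\mathbf x)\le P_m(\mathbf x)+\frac\eta2\|\nabla f_m(\mathbf x)\|^2-3\eta\|\nabla f_m(\mathbf x)-\mathbf g\|^2 . \tag{8}
$$

Let $\mathbf e=TG_m\mathbf u-T\mathbf u$. As $G_m\mathbf u-\mathbf u=-\eta\mathbf p$, Lemma 3 gives
$$
\|\mathbf e\|\le\eta\|\mathbf p\|,\qquad\|\mathbf e+\eta\mathbf p\|\le2\rho\eta\|\mathbf p\| . \tag{9}
$$
Note that $\eta\hat L\le\min\{\frac16,\eta n\bar L\}\le\rho$. Using (1), then (9), then $2ab\le\frac34a^2+\frac43b^2$, we obtain
$$
\begin{aligned}
f_m(TG_m\mathbf u)-f_m(T\mathbf u)&\le\langle\mathbf q,\mathbf e\rangle+\frac{\hat L}2\|\mathbf e\|^2\\
&\le-\eta\langle\mathbf p,\mathbf q\rangle+2\rho\eta\|\mathbf p\|\|\mathbf q\|+\frac{\rho\eta}2\|\mathbf p\|^2\\
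&\le-\eta\langle\mathbf p,\mathbf q\rangle+\frac{4\rho\eta}3\big(\|\mathbf p\|^2+\|\mathbf q\|^2\big).
\end{aligned}
$$
Add (8) at $\mathbf x=\mathbf u$ and at $\mathbf x=T\mathbf u$, and complete the square:
$$
f_m(\mathbf u)+f_m(TG_m\mathbf u)-P_m(\mathbf u)-P_m(T\mathbf u)\le\frac\eta2\|\mathbf p-\mathbf q\|^2+\frac{4\rho\eta}3\big(\|\mathbf p\|^2+\|\mathbf q\|^2\big)-3\eta A .
$$
By Young's inequality, $\|\mathbf p-\mathbf q\|^2\le2A$ and $\|\mathbf p\|^2+\|\mathbf q\|^2\le\frac32A+6\|\mathbf g\|^2$. Since $\rho\le1$, the right-hand side is at most
$$
(1+2\rho-3)\,\eta A+8\rho\eta\|\mathbf g\|^2\le8\rho\eta\|\mathbf g\|^2 . \qquad ∎
$$

**Remark 1.** The term $-\eta\langle\mathbf p,\mathbf q\rangle$ is the first-order effect on $f_m$ of having already visited $f_m$ in the current epoch. Bounding it in absolute value would leave an error of order $\eta\|\mathbf g\|^2$ and give only the SGD rate. Keeping its sign makes a second analysis unnecessary. If all components are affine, the cancellation is exact, and (6) is an equality with $\ell_m=f_m$ and $c=0$.

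### 4.3 Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** By Lemmas 2 and 4, every epoch $k$ satisfies
$$
\eta_k\sum_{i=1}^n\mathbb E[f(\mathbf x_k^i)-f_\star]\le\mathbb E\|\mathbf x_k^1-\mathbf x_\star\|^2-\mathbb E\|\mathbf x_{k+1}^1-\mathbf x_\star\|^2+8n\rho_k\eta_k^2\sigma_\star^2 .
$$
Summing over $k$, dividing by $nH_K$ and applying Jensen's inequality gives (3). ∎

**Proof of Corollary 1.** Take $\eta=\min\{\frac1{6\hat L},\eta'\}$, where
$$
\eta'=\max\left\{\frac D{\sigma_\star\sqrt{nK}},\ \left(\frac{D^2}{n^2K\bar L\sigma_\star^2}\right)^{1/3}\right\},
$$
with $\eta'=\infty$ if $\sigma_\star=0$. From $\eta\le\eta'$ we get $\min\{\eta,\eta^2n\bar L\}\sigma_\star^2\le\frac{D^2}{\eta nK}$. The right-hand side of (3) is therefore at most
$$
\frac{9D^2}{\eta nK}\le\frac{9D^2}{nK}\left(6\hat L+\frac1{\eta'}\right),
$$
which is the stated bound. ∎

## 5 Conclusion and Future Work

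Both regimes of Liu's theorem follow from one inequality about a single smooth convex function. The randomness of RR is needed only to relabel two terms of that inequality, and the factor $\min\{1,\eta n\bar L\}$ measures how far a chain of gradient steps can be from a translation.

We summed the pair inequality with equal weights and a fixed comparison point $\mathbf x_\star$. It would be interesting to know whether other choices give a similarly short last-iterate analysis, or remove the logarithm from the stepsize condition of Chen and Zhang (2026).

## Appendix A: Additional Related Work

Gürbüzbalaban et al. (2021) proved an asymptotic advantage of RR over SGD for strongly convex objectives under extra regularity. For smooth convex components with bounded gradients, Nagaraj et al. (2019) obtained the SGD rate with stepsizes of order $1/L$. Mishchenko et al. (2020) and Nguyen et al. (2021) removed the gradient bound and obtained the noise term $\eta^2nL\sigma_\star^2$ for $\eta\lesssim1/(nL)$. The auxiliary sequence in Liu's second bound originates with Mishchenko et al. (2020). Lower bounds appear in Cha et al. (2023) and Liu (2026b).

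For $\sigma_\star=0$, Evron et al. (2025) and Attia et al. (2025) use stability to analyze one pass without replacement. H. Liu et al. (2026) study the last iterate of RR under relaxed stepsize conditions through a shadow sequence. Emmanouilidis (2027) surveys the area.

## Appendix B: Proof of Theorem 2

We keep the notation and normalization of Section 4. Lemmas 2 and 3 apply unchanged, so only Lemma 4 has to be replaced. For large stepsizes we scale down the nonlinear part of each component and leave its linear part intact.

**Lemma 5.** *If $\delta=2-\eta\hat L>0$, then (6) holds with*
$$
\ell_m(\mathbf x)=\frac\delta{36}\,\mathrm B_{f_m}(\mathbf x,\mathbf x_\star)+\langle\nabla f_m(\mathbf x_\star),\mathbf x-\mathbf x_\star\rangle,\qquad c=\frac{15\rho\eta}\delta .
$$

**Proof.** Translate so that $\mathbf x_\star=\mathbf 0$. Define $\mathbf p,\mathbf q,\mathbf g,\mathbf e$ and $A$ as in the proof of Lemma 4. The bounds (9) still hold. Put
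$$
\mathbf v=T\mathbf u,\qquad\mathbf a=\mathbf p-\mathbf g,\qquad\mathbf b=\mathbf q-\mathbf g,\qquad Q=\langle\mathbf a,\mathbf u\rangle+\langle\mathbf b,\mathbf v\rangle .
$$
Then $TG_m\mathbf u=\mathbf v+\mathbf e$, and (2) gives $A=\|\mathbf a\|^2+\|\mathbf b\|^2\le\hat LQ$.

*The linear part.* Expanding (5) gives the identity
$$
\langle\mathbf g,\mathbf u+\mathbf v+\mathbf e\rangle-P_m(\mathbf u)-P_m(\mathbf v)=-Q+\frac\eta2A+\eta\langle\mathbf g,\mathbf b\rangle+\langle\mathbf g,\mathbf e+\eta\mathbf p\rangle .
$$
The first two terms on the right sum to at most $-\frac\delta2Q$. By (9) and $\rho\le1$, the last two sum to at most
$$
\eta\|\mathbf g\|\big(\|\mathbf b\|+2\|\mathbf a\|\big)+2\rho\eta\|\mathbf g\|^2 .
$$
By the Cauchy–Schwarz and Young inequalities,
$$
\eta\|\mathbf g\|\big(\|\mathbf b\|+2\|\mathbf a\|\big)\le\eta\|\mathbf g\|\sqrt{5\hat LQ}\le\frac\delta4Q+\frac{5\eta^2\hat L}\delta\|\mathbf g\|^2 .
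$$
Hence
$$
\langle\mathbf g,\mathbf u+\mathbf v+\mathbf e\rangle-P_m(\mathbf u)-P_m(\mathbf v)\le-\frac\delta4Q+\left(\frac{5\eta\hat L}\delta+2\rho\right)\eta\|\mathbf g\|^2 . \tag{10}
$$

*The nonlinear part.* The function $h=\mathrm B_{f_m}(\cdot,\mathbf 0)$ is convex and $\hat L$-smooth. It satisfies $h(\mathbf 0)=0$, $\nabla h(\mathbf 0)=\mathbf 0$, $\nabla h(\mathbf u)=\mathbf a$ and $\nabla h(\mathbf v)=\mathbf b$. The lower bound in (1) gives
$$
h(\mathbf u)\le\langle\mathbf a,\mathbf u\rangle,\qquad h(\mathbf v)\le\langle\mathbf b,\mathbf v\rangle-\frac{\|\mathbf b\|^2}{2\hat L}.
$$
The upper bound in (1) and Young's inequality then give
$$
h(\mathbf v+\mathbf e)\le h(\mathbf v)+\langle\mathbf b,\mathbf e\rangle+\frac{\hat L}2\|\mathbf e\|^2\le\langle\mathbf b,\mathbf v\rangle+\hat L\|\mathbf e\|^2 .
$$
By (9) and $\eta\hat L<2$,
$$
\hat L\|\mathbf e\|^2\le2\eta^2\hat L\big(\|\mathbf a\|^2+\|\mathbf g\|^2\big)\le8Q+2\eta^2\hat L\|\mathbf g\|^2 .
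$$
Therefore
$$
h(\mathbf u)+h(\mathbf v+\mathbf e)\le9Q+2\eta^2\hat L\|\mathbf g\|^2 . \tag{11}
$$

Add $\delta/36$ times (11) to (10). The terms in $Q$ cancel. Since $\eta\hat L\le\min\{2,\eta n\bar L\}\le2\rho$ and $\delta<2$, the coefficient of $\|\mathbf g\|^2$ is
$$
\eta\left(\frac{5\eta\hat L}\delta+2\rho+\frac{\delta\eta\hat L}{18}\right)\le\frac{\rho\eta}\delta\left(10+4+\frac49\right)\le\frac{15\rho\eta}\delta . \qquad ∎
$$

**Proof of Theorem 2.** Because $\nabla f(\mathbf x_\star)=\mathbf 0$, the functions $\ell_m$ of Lemma 5 have average $\frac\delta{36}(f-f_\star)\ge0$. Lemma 2 gives, for every epoch $k$,
$$
\frac{\delta_k\eta_k}{36}\sum_{i=1}^n\mathbb E[f(\mathbf x_k^i)-f_\star]\le\mathbb E\|\mathbf x_k^1-\mathbf x_\star\|^2-\mathbb E\|\mathbf x_{k+1}^1-\mathbf x_\star\|^2+\frac{15n\rho_k\eta_k^2}{\delta_k}\sigma_\star^2 .
$$
Sum over $k$, multiply by $36/(n\tilde H_K)$ and apply Jensen's inequality. ∎
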